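\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[all,cmtip]{xy}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{A/I Remark}

\title{A short proof for inferring gene regulatory networks\\ from path blocking relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Wang and Wang that decides which edges of a gene regulatory network can be inferred when genes can be perturbed but only one phenotype can be measured. The proof works with the children of a single gene and uses no outside result. It covers all networks, including those with cycles or with genes that do not affect the phenotype. It also yields a simple test for an edge to be identified. With this test, we show that the largest number of identified edges for $n$ genes is $n^2-O(n)$, rather than the conjectured $n^2/4+n/2$.
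\end{abstract}

\smallskip
\noindent \textbf{Keywords.}

\noindent Gene regulatory network; Identifiability; Directed graph; Minimal separator.

\medskip
\noindent \textbf{Frequently used abbreviations:}

\noindent GRN: gene regulatory network.

\noindent DAG: directed acyclic graph.

\noindent ODE: ordinary differential equation.

\section{Introduction}
\label{intro}
A gene often acts on a phenotype through other genes. If these intermediate genes have been knocked out, perturbing the first gene makes no further difference. Geneticists have long used such masking to order the genes in a pathway \cite{avery}. It is natural to ask how much of a whole gene regulatory network (GRN) can be recovered in this way.

Wang and Wang \cite{ww} divided GRN inference into 20 scenarios according to the available data. Their principal new theorem \cite[Proposition 1]{ww}, restated in the review \cite[Theorem 7]{review}, answers the above question. From the sets of genes that block each gene from the phenotype, it decides whether a given edge must be present, must be absent, or cannot be determined. The proof in \cite{ww}, the only one we know of, is a case analysis that follows how minimal blocking sets change when the network is modified.

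We prove the same theorem from one observation: every path that starts at a gene passes through a child of this gene. One minimal blocking set, chosen among these children, settles both difficult parts of the theorem. We never need to examine the minimal blocking sets of a modified network.

Section \ref{setup} gives the definitions, and Section \ref{main} states the theorem. Section \ref{existing} describes earlier work. Section \ref{novel} contains the proof and its consequences for the number of identified edges. Section \ref{other} adds short proofs for the ancestor-descendant method and the ODE method of \cite{ww}. Section \ref{disc} compares the two proofs of the theorem. Readers who only want the new proof need Sections \ref{setup} and \ref{main} and Subsection \ref{children}.

\section{Mathematical background and setup}
\label{setup}
\subsection{Directed graphs and routes}
A GRN is a directed graph $\mathcal{G}$ on genes $V_1,\ldots,V_n$ and a phenotype $V_0$. It has no loops, and no edge leaves $V_0$. Directed cycles are allowed. We call $V_j$ a \textbf{child} of $V_i$ when $V_i\to V_j$ is an edge.

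A \textbf{walk} follows edges in their direction, and a \textbf{path} is a walk without repeated vertices. A \textbf{route} is a path that ends at $V_0$. The single vertex $V_0$ counts as a route.

\subsection{Path blocking relations and equivalent {GRNs}}
A set $\mathcal{S}$ of genes \textbf{blocks} a gene $V_i\notin\mathcal{S}$ if it meets every route from $V_i$. It then meets every walk from $V_i$ to $V_0$, since cutting out the cycles of such a walk leaves a route. The path blocking assumption of \cite{ww} says that experiments reveal exactly which sets block which genes.

Let $\beta(V_i)$ be the family of inclusion-minimal sets that block $V_i$. Every set that blocks $V_i$ contains a member of $\beta(V_i)$. Thus $\beta(V_i)=\emptyset$ means that no set blocks $V_i$.

Two GRNs on the same vertices are \textbf{equivalent} if the same sets block the same genes in both. An edge is \textbf{identified} if it belongs to every GRN equivalent to $\mathcal{G}$. It is \textbf{undetermined} if it belongs to some of these GRNs but not to all.

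We assume nothing about connectivity. Requiring every gene to have a route would change nothing below: this requirement says that the empty set blocks no gene, so it passes to equivalent GRNs.

\section{Inferring {GRN} structure with phenotype data}
\label{main}
The following is the theorem of Wang and Wang \cite[Proposition 1]{ww}.

\begin{proposition}
\label{pb}
Let $V_i$ be a gene of a GRN $\mathcal{G}$. In (2)--(4), let $V_j$ be another gene.
\begin{enumerate}
\item[(1)] $V_i\to V_0$ is an edge exactly when $\beta(V_i)=\emptyset$.
\item[(2)] If some member of $\beta(V_i)$ neither contains nor blocks $V_j$, then $V_i\to V_j$ is not an edge.
\item[(3)] If no member of $\beta(V_i)$ is as in (2), and some member contains $V_j$, then $V_i\to V_j$ is an edge.
\item[(4)] If every member of $\beta(V_i)$ omits and blocks $V_j$ (in particular, if $\beta(V_i)=\emptyset$), then $V_i\to V_j$ is undetermined.
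\end{enumerate}
\end{proposition}

Each ordered pair of distinct genes falls under exactly one of (2), (3), (4). All the conditions involve only the blocking relations, so the conclusions of (1)--(3) hold in every GRN equivalent to $\mathcal{G}$.

\section{Existing related results}
\label{existing}
This section records where the ideas come from. None of the results mentioned here is assumed in our proofs.

\subsection{Minimal separators}
Blocking sets are vertex separators. Kloks and Kratsch \cite{kk} showed that for non-adjacent vertices $s,t$ of an undirected graph, exactly one minimal $s,t$-separator consists of neighbors of $s$ (see also \cite[Lemma 4]{kenig}). The set $\mathcal{T}$ below is a directed analogue, and we only need its existence. Wang and Wang also choose a minimal blocking set among the children of a gene, after proving Proposition \ref{pb}, in order to count identified edges. What is new here is that this choice proves the proposition itself. Our arguments for the easy parts (1) and (2) are essentially theirs. Shortening a path along a chord is a standard device in graph theory.

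\subsection{Transitive reduction and path expansion}
The edges of a DAG that are forced by its ancestor-descendant relations form its transitive reduction, due to Aho, Garey and Ullman \cite{agu}. Wagner \cite{wagner} applied this idea to gene perturbation data. Subsection \ref{ADR} follows this classical point of view. Subsection \ref{ODE} expands the response of a linear system over paths, which is the acyclic case of Mason's gain formula \cite{mason}.

\section{New proof and its consequences}
\label{novel}
\subsection{Use the children of one gene to classify edges}
\label{children}

\begin{proof}[Proof of Proposition \ref{pb}]
Let $\mathcal{C}$ be the set of children of $V_i$ in $\mathcal{G}$.

(1) If $V_0\in\mathcal{C}$, the route $V_i\to V_0$ shows that no set blocks $V_i$. Otherwise $\mathcal{C}$ blocks $V_i$, so $\beta(V_i)$ has a member $\mathcal{T}\subseteq\mathcal{C}$. In that case, fix $\mathcal{T}$ for the rest of the proof.

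(2) We note that
\begin{equation}
\label{avoid}
\text{if $\mathcal{S}$ blocks $V_i$, then every route that avoids $\mathcal{S}$ also avoids $\mathcal{C}$.}\tag{a}
\end{equation}
Otherwise we could step from $V_i$ onto this route and walk to $V_0$ without meeting $\mathcal{S}$. In (2), some route from $V_j$ avoids a set that blocks $V_i$. Hence $V_j\notin\mathcal{C}$.

(3) Let $V_j\in\mathcal{S}\in\beta(V_i)$. By minimality, some route from $V_i$ meets $\mathcal{S}$ exactly at $V_j$. Its part after $V_j$ avoids $\mathcal{S}$, and therefore avoids $\mathcal{C}$ by \eqref{avoid}. If $V_j\notin\mathcal{C}$, we thus have a route from $V_j$ that avoids $\mathcal{C}$ altogether. Then $\mathcal{T}$ neither contains nor blocks $V_j$, contrary to the hypothesis.

(4) Either $V_0\in\mathcal{C}$, or $\mathcal{T}\subseteq\mathcal{C}\setminus\{V_j\}$ blocks $V_j$. In both cases,
\begin{equation}
\label{meet}
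\text{every route from $V_j$ in $\mathcal{G}$ meets $\mathcal{C}\setminus\{V_j\}$.}\tag{b}
\end{equation}
Let $\mathcal{G}^+$ and $\mathcal{G}^-$ be $\mathcal{G}$ with and without the edge $V_i\to V_j$. Take a route in $\mathcal{G}^+$, from any gene, that uses this edge. Its part from $V_j$ on is a route in $\mathcal{G}$, so it contains some $V_k\in\mathcal{C}\setminus\{V_j\}$. Replace the segment from $V_i$ to $V_k$ by the edge $V_i\to V_k$ (Fig.~\ref{short}). This gives a route in $\mathcal{G}^-$ with the same start and no new vertex. Hence a set that blocks a gene in $\mathcal{G}^-$ also blocks it in $\mathcal{G}^+$. The converse holds because $\mathcal{G}^-\subseteq\mathcal{G}^+$. So these two GRNs are equivalent, and one of them is $\mathcal{G}$.
\end{proof}

\begin{figure}[ht]
\centering
\vspace{1.5em}
$\xymatrix{
\cdots\ar[r]&V_i\ar[r]\ar@/^1.5pc/[rrr]&V_j\ar[r]&\cdots\ar[r]&V_k\ar[r]&\cdots\ar[r]&V_0
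}$
\caption{The shortcut in part (4). The vertex $V_k$ may be $V_0$.}
\label{short}
\end{figure}

\subsection{Use witness routes to count identified edges}
\label{count}
A \textbf{witness} for an edge $V_i\to V_j$ is a route from $V_j$ that contains no child of $V_i$ other than $V_j$. Here $j=0$ is allowed.

\begin{proposition}
\label{wit}
An edge of $\mathcal{G}$ is identified if and only if it has a witness.
\end{proposition}
\begin{proof}
An edge into $V_0$ is identified by Proposition \ref{pb}(1), and the route $V_0$ is a witness. For an edge between genes, having no witness is statement \eqref{meet}. We showed that \eqref{meet} makes the edge undetermined. If \eqref{meet} fails, then case (4) does not apply. Neither does case (2), since the edge is present. So case (3) applies.
\end{proof}

The first edge of a shortest route from a gene has the rest of this route as a witness. This recovers the lower bound of \cite{ww}: if every gene has a route, at least $n$ edges are identified. Wang and Wang conjectured that at most $n^2/4+n/2$ edges can be identified \cite[Subsection 7.2]{ww}. The next result disproves this for every even $n\ge6$.

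\begin{proposition}
\label{many}
For every even $n\ge4$, there is a GRN with $n$ genes and $n^2-5n+8$ edges in which every gene has a route and every edge is identified.
\end{proposition}
\begin{proof}
Write $n=2m+2$, and name the genes $A_0,\ldots,A_m,B_0,\ldots,B_m$. Both $A_0$ and $B_0$ have $V_0$ as their only child. For $k\ge1$, the children of $A_k$ are all genes except $A_k,B_k,B_0$, and the children of $B_k$ are all genes except $B_k,A_k,A_0$. There are $(n-2)(n-3)+2=n^2-5n+8$ edges.

The two edges into $V_0$ are identified. For $k\ge1$ and $l\notin\{0,k\}$, the edges from $A_k$ to $A_0$, $B_l$ and $A_l$ have the respective witnesses
\[
A_0\to V_0,\qquad B_l\to B_0\to V_0,\qquad A_l\to B_k\to B_0\to V_0.
\]
Exchanging $A$ and $B$ gives witnesses for the edges from $B_k$.
\end{proof}

The excess over the conjectured bound is $(n-2)(3n-16)/4$. For example, six genes allow 14 identified edges instead of 12. For odd $n$, we can add one gene whose only edge goes to $V_0$. Since a GRN has at most $n^2$ edges, the largest number of identified edges is $n^2-O(n)$.

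\begin{remark}
To tell activation from inhibition (A/I) for an identified edge $V_i\to V_j$ between genes, Wang and Wang isolate one route and compare the effects of $V_i$ and $V_j$ on $V_0$. A shortest witness suits this purpose. It does not contain $V_i$, whose successor would be another child. In the sequence formed by $V_i$ and this witness, no edge jumps forward by more than one step. So, after intervening on all other genes, exactly one route from $V_i$ and one route from $V_j$ remain, and they differ only by the edge $V_i\to V_j$.
\end{remark}

\section{Short proofs for two other inference methods}
\label{other}
This section is independent of Section \ref{novel}. We assume that the GRN is a DAG. If there is a path from $V_i$ to a different vertex $V_j$, we call $V_i$ an \textbf{ancestor} of $V_j$, and $V_j$ a \textbf{descendant} of $V_i$.

\subsection{Use detours to infer edges from ancestor-descendant relations}
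\label{ADR}
Here an edge is identified if it belongs to all GRNs with the given ancestor-descendant relations. The following combines \cite[Propositions 2 and 3]{ww}.

\begin{proposition}
\label{ad}
Let $V_i,V_j$ be distinct vertices of a DAG. (1) If $V_j$ is not a descendant of $V_i$, then $V_i\to V_j$ is not an edge. (2) If some descendant $V_k$ of $V_i$ is an ancestor of $V_j$, then inserting or removing $V_i\to V_j$ changes no ancestor-descendant relation. (3) In the remaining case, $V_i\to V_j$ is an edge. (4) If the DAG has $n$ vertices and is connected when directions are ignored, then at least $n-1$ edges are identified.
\end{proposition}
\begin{proof}
Part (1) holds because an edge is a path. In (2), acyclicity gives a path from $V_i$ through $V_k$ to $V_j$. It does not use the edge $V_i\to V_j$, and it can replace this edge in any walk. In (3), there is a path from $V_i$ to $V_j$, and it has no inner vertex. For (4), remove the edges of type (2) one at a time. The relations never change, so the graph stays connected. At least $n-1$ edges remain, all of type (3).
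\end{proof}

\subsection{Use path expansion to infer ancestors from a partially observed {ODE}}
\label{ODE}
Suppose that every gene has a route, and that the levels $\vec{x}=(x_0,\ldots,x_n)'$ obey $\mathrm{d}\vec{x}/\mathrm{d}t=A\vec{x}+\vec{b}$. The diagonal entries $a_{kk}$ are fixed, distinct and negative. For $l\ne k$, the entry $a_{lk}$ is the weight of the edge $V_k\to V_l$, or zero if this edge is absent. Start at the fixed point $\vec{x}^*$, with the level of one gene $V_i$ displaced by $\delta\ne0$. Then
\[
x_0(t)-x_0^*=\sum_{k=0}^n c_{ik}e^{a_{kk}t},
\]
and the observed curve determines the set $\Lambda_i=\{a_{kk}:c_{ik}\ne0\}$. The following is a precise form of the method in \cite[Subsection 7.5]{ww}. It supplies the relations needed in Proposition \ref{ad}.

\begin{proposition}
For Lebesgue-almost all edge weights, a gene $V_j$ is a descendant of another gene $V_i$ if and only if $\Lambda_j\subseteq\Lambda_i$.
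\end{proposition}
\begin{proof}
Let $D$ be the diagonal part of $A$, and put $R=(sI-D)^{-1}$. By acyclicity, $(sI-A)^{-1}=\sum_{r=0}^{n}[R(A-D)]^rR$. So the Laplace transform of $x_0(t)-x_0^*$ is
\[
\delta\,[(sI-A)^{-1}]_{0i}=\delta\sum_P w(P)\prod_{V_l\in P}\frac1{s-a_{ll}},
\]
where $P$ runs over the routes from $V_i$, and $w(P)$ is the product of the edge weights on $P$. Its residue at $a_{kk}$ is $c_{ik}$. This residue is a linear combination, with nonzero coefficients, of the distinct monomials $w(P)$ with $V_k\in P$. It is therefore a nonzero polynomial in the weights exactly when $V_k$ lies on a route from $V_i$. In a DAG where all genes have routes, this means that $V_k$ is $V_i$ or a descendant of $V_i$. A nonzero polynomial vanishes only on a null set. Hence, for almost all weights, each $\Lambda_i$ consists of the diagonal entries of $V_i$ and its descendants, and the claim follows.
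\end{proof}

\section{Discussion and conclusions}
\label{disc}
In this paper, we prove Proposition \ref{pb} directly from the definitions and in its original generality. The proof is simpler than that of \cite{ww} in three places.

For part (3), the original proof builds a new blocking set. It collects the parents of $V_j$ that $V_i$ can reach, uses a splicing argument to keep them off a chosen route, and then passes to a minimal subset. We reuse the set $\mathcal{T}$ from part (1) and the observation from part (2).

For part (4), the original proof has three cases: $\beta(V_i)=\emptyset$, inserting the edge, and removing the edge. The last case needs two further arguments to show that the hypothesis survives the removal. The conclusion must also be carried from $V_i$ to the other genes. We compare routes instead of minimal blocking sets, so one shortcut covers all three cases and all genes.

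Finally, the original proof treats genes without a route separately. In our proof, such a gene has $\mathcal{T}=\emptyset$, and the argument is unchanged.

We have not revisited the scenarios of \cite{ww} that rest on established methods or on immediate observations. As in the theoretical part of \cite{ww}, the data are assumed to be exact. Proposition \ref{many} settles the leading term for the largest number of identified edges, but we have not determined the exact value.

\end{document}
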